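# One Response Time per Labeler Recovers the Average Preference without a Common Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data for aligning large language models are pooled from anonymous labelers who differ both in what they like and in how carefully they decide. Echenique, Fallah, Huang and Jordan (2026) showed that one choice and one response time per labeler determine the population-average preference in a linear drift-diffusion model, provided that all labelers use the same decision boundary. We remove this assumption. Boundaries and preferences may have any joint distribution under which the average preference exists, and each labeler still responds only once. We give a tuning-free estimator that is consistent for every distribution of comparisons that identifies the average. These include all distributions with a density, and some restriction on the comparisons is unavoidable. We also find the minimax mean squared error under bounded log-odds and a moment condition on the boundary. In dimension $d$, it is of order $(\log n)^{d+2}/n$ when the feature differences are bounded and have a density bounded above and below near zero. It is of order $(\log n)^2/n$ when the learner selects the comparisons.

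## 1 Introduction

Reward models for large language models are fitted to pairwise comparisons collected from many people. When these people disagree, a Bradley–Terry fit need not rank alternatives by average utility, and the loss in welfare persists with unlimited data (Siththaranjan et al., 2024; Gölz et al., 2025).

Echenique, Fallah, Huang and Jordan (2026), henceforth EFHJ, repair this with response times. Each labeler follows a drift-diffusion model (DDM), accumulating noisy evidence until it reaches a boundary. Their main result, Theorem 5, is a consistent estimator of the average preference vector $\theta^\star$ from one anonymous response per labeler. It assumes a common boundary and bounded preferences (an exponential moment in their appendix), and it gives no rate.

The common boundary is a serious restriction, because the boundary measures how cautious a labeler is. Once it varies, a quick answer may come from a strong preference or from a hasty labeler. EFHJ show that the population version of their boundary estimator then converges to the smallest boundary, and they leave heterogeneous boundaries as an open direction.

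We solve this problem in their linear model without estimating any boundary. Let $Z=\pm1$ be the choice and $T$ the response time of a labeler with boundary $b$ and a small utility difference $v$. The expected choice is about $bv$, and $\sqrt T$ scales like $b$. The boundary therefore cancels, to first order, from the mean of $Z/\sqrt T$. Variation in the comparisons then removes the higher-order terms. We make three contributions.

- **Identification with arbitrary boundaries.** If the feature differences have a density, then $\theta^\star$ is identified, however boundaries and preferences depend on each other (Theorem 2). It is not identified if the feature differences have finitely many possible lengths (Theorem 3).
- **Consistency whenever it is possible.** Our main result is a single estimator that converges to $\theta^\star$ under every identifying distribution of comparisons. It assumes nothing about the boundaries and only a finite mean for the preferences (Theorem 4).
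- **Minimax rates.** Under bounded log-odds and a moment condition, we prove upper and lower bounds that match up to constants. Heterogeneous boundaries then cost an explicit power of $\log n$, which depends on how often nearly identical alternatives are compared (Theorems 5 and 6).

Thus a platform need not calibrate, group or track its labelers in order to correct for their caution. It is enough to vary how different the two alternatives are.

### 1.1 Related Work

**Preference learning with response times.** Echenique, Fallah and Jordan (2025) and Sawarni et al. (2025) estimate a single preference from timed choices. Sun et al. (2026) allow several human types, with a fixed boundary and repeated observations of each type. Benkert et al. (2026) characterize which properties of a latent distribution response times can detect, and they correct for individual speed with a baseline question. EFHJ is the closest work. We take from it the model, the target and the use of signed functions of time as pseudo-outcomes.

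**Heterogeneous hitting times.** Abbring (2012) identifies models in which a common Lévy process crosses a heterogeneous threshold. Alvarez et al. (2024) allow both drift and barrier to vary in a one-sided model, using two spells per individual. Here both vary and each individual is seen once.

**Methods we build on.** Differentiating at zero covariates, and reaching zero by analytic continuation, is how Fox et al. (2012) identify the random-coefficients logit model. Applied to choices alone, their argument recovers the product of boundary and preference. The weights in Section 5 follow the minimax linear approach of Donoho (1994). The lower bound uses moment matching, as in Lepski et al. (1999), and the Hunt–Stein idea of spreading a prior over many scales.

## 2 Preliminaries

**Drift-diffusion model.** Evidence is a Brownian motion started at zero, with drift $v$ and unit variance. The response time $T$ is its exit time from $(-b,b)$, and $Z\in\{\pm1\}$ is the side of exit.

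Let $\tau$ be the exit time for $v=0$ and $b=1$. We use the following classical facts (Biane et al., 2001). The density $f$ of $\tau$ is positive and continuous, and it decays faster than every power at $0$ and at $\infty$. We have $\mathbb E e^{-u^2\tau/2}=1/\cosh u$, and $\mathbb Ee^{\lambda\tau}<\infty$ for $\lambda<\pi^2/8$. For $\operatorname{Re}s>0$,

$$\mathbb E\,\tau^s=\frac4\pi\Big(\frac8{\pi^2}\Big)^s\Gamma(s+1)\,\mathcal L(2s+1),\qquad \mathcal L(s):=\sum_{m\ge0}\frac{(-1)^m}{(2m+1)^s}.\tag{1}$$

By scaling and Girsanov's theorem, $(Z,T/b^2)$ has density

$$\tfrac12f(t)\exp(zy-y^2t/2),\qquad y=bv.\tag{2}$$

So $Z$ and $T$ are independent given $(b,v)$, and

$$\mathbb E[Ze^{-u^2T/2}\mid b,v]=\frac{\sinh(bv)}{\cosh(b\sqrt{v^2+u^2})}.\tag{3}$$

Without the factor $Z$, the numerator becomes $\cosh(bv)$.

**Heterogeneous labelers.** Labeler $i$ compares alternatives $x_i,x_i'$ with known feature difference $\psi_i=\phi(x_i)-\phi(x_i')\in\mathbb R^d$. The labeler has boundary $B_i$, preference vector $\theta_i$ and drift $\psi_i^\top\theta_i$. The pairs $(B_i,\theta_i)$ are i.i.d. from a *population* $G$, meaning any law on $\Theta:=(0,\infty)\times\mathbb R^d$ with $\mathbb E\|\theta\|<\infty$.

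The $\psi_i$ are i.i.d. from a *design* $\Pi$ with support $S$. They are independent of the labelers, as under random assignment. (The proof in EFHJ needs only $\mathbb E[\theta\mid\psi]=\mathbb E\theta$.) The Brownian motions are independent. We observe $(\psi_i,Z_i,T_i)_{i\le n}$ and wish to estimate $\theta^\star:=\mathbb E_G\theta$.

A design is *identifying* if populations that induce the same law of $(\psi,Z,T)$ always have the same $\theta^\star$.

For rates we use the class

$$\mathcal G(\Lambda,\kappa):=\{G:\ \|B\theta\|\le\Lambda\text{ a.s.},\ \mathbb E B^{-2}\le\kappa^2\},\qquad \Lambda,\kappa>0.$$

The first condition controls the log-odds $2B\psi^\top\theta$. A population with common boundary $b$ and $\|\theta\|\le R$, as in EFHJ, belongs to $\mathcal G(bR,1/b)$.

**Roadmap.** Section 3 studies which designs are identifying. Section 4 gives the consistent estimator, and Section 5 gives the rates. Full proofs are in Appendix A.

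## 3 Identifying the Average Preference without a Common Boundary

### 3.1 A pseudo-outcome that does not involve the boundary

Define

$$Y:=\sqrt{\frac2\pi}\,\frac Z{\sqrt T},\qquad h(y):=\frac2\pi\int_0^\infty\frac{\sinh y}{\cosh\sqrt{y^2+u^2}}\,du.\tag{4}$$

**Theorem 1.** *For all $b>0$ and $v\in\mathbb R$,*

$$\mathbb E[Y\mid b,v]=\frac{h(bv)}b,\qquad \mathbb E[Y^2\mid b,v]\le\frac{2(1+|bv|)}{b^2}.$$

*The function $h$ is odd, $h'(0)=1$, and $|h(y)|\le2\min\{|y|,\sqrt{|y|}\}$ on $\mathbb R$. It extends holomorphically to $\{\operatorname{Re}(y^2)>-\pi^2/4\}$, with $|h(y)|\le8|y|$ when $\operatorname{Re}(y^2)\ge0$.*

*Proof sketch:* Write $t^{-1/2}$ and $t^{-1}$ as mixtures of exponentials and apply (3). See Appendix A.1. ∎

In particular, $\mathbb E[Y\mid b,v]/v\to1$ as $v\to0$, for every boundary.

### 3.2 Identification under rich designs

Call a unit vector $\omega$ *resolved* if at least one of the following holds.

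- **(R1)** There are nonzero points $\chi_j\in S$ with $\chi_j\to0$ and $\chi_j/\|\chi_j\|\to\omega$.
- **(R2)** The set $\{s>0:s\omega\in S\}$ has a limit point in $(0,\infty)$.

The design is *rich* if the resolved vectors span $\mathbb R^d$.

**Theorem 2.** *Every rich design is identifying. A design is rich in each of the following cases.*

1. *$S$ has positive Lebesgue measure, for instance because $\Pi$ has a density.*
2. *The two alternatives are i.i.d., $\mathbb E\psi\psi^\top$ is positive definite, and any two points in the support of $\phi(x)$ are joined by a Lipschitz path within that support.*

*Proof sketch:* The data determine $m(\psi)=\mathbb E[h(B\psi^\top\theta)/B]$ on $S$. By Theorem 1, $\nabla m(0)=\theta^\star$ and $m$ is analytic on every open ray from the origin, even when $\theta$ has only a first moment. Each resolved $\omega$ therefore reveals $\omega^\top\theta^\star$. See Appendix A.2. ∎

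Case 1 does not require any comparisons near the origin. Case 2 allows the features to lie on a manifold of low dimension.

### 3.3 A condition on the design is necessary

**Theorem 3.** *Suppose $\|\psi\|$ takes finitely many values. For all $\Lambda,\kappa>0$, there are $G_+,G_-\in\mathcal G(\Lambda,\kappa)$ that induce the same law of $(\psi,Z,T)$ and satisfy $\theta^\star(G_+)=-\theta^\star(G_-)\ne0$.*

*Proof sketch:* In logarithmic time, mixing over boundaries is a convolution. Each length imposes one convolution equation, and we solve these equations by cofactors. See Appendix A.3. ∎

Theorems 2 and 3 give an exact criterion for bounded designs that are one-dimensional or rotation invariant. Such a design is identifying if and only if $\|\psi\|$ takes infinitely many values.

## 4 A Consistent Estimator for Heterogeneous Boundaries

Without assumptions on $B$, the variable $Y$ may not be integrable. We therefore work with the bounded statistics $Ze^{-lT}$, $l=1,2,\dots$. Their conditional means are

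$$\varphi_l(b,v):=\frac{\sinh(bv)}{\cosh(b\sqrt{v^2+2l})}.$$

For an array $a=(a_{il})_{i,l\le n}$ of vectors in $\mathbb R^d$, put $F_a(b,\theta):=\sum_{i,l}a_{il}\,\varphi_l(b,\psi_i^\top\theta)$. Let $\Theta_j:=[1/j,j]\times\{\|\theta\|\le j\}$. We say that $a$ has *level* $j$ if

$$\|F_a\|\le2(1+\|\theta\|)\ \text{ on }\Theta,\qquad \|F_a-\theta\|\le\frac1j\ \text{ on }\Theta_j,\qquad\sum_i\Big(\sum_l\|a_{il}\|\Big)^2\le\frac1j.\tag{5}$$

These constraints define a compact convex set that depends only on the observed $\psi_i$. The zero array has level $1$. Let $J_n$ be the largest attainable level in $\{1,\dots,n\}$, and let $\hat a$ be the array of that level with the least Euclidean norm. Our estimator is

$$\hat\theta_n:=\sum_{i,l\le n}\hat a_{il}\,Z_i\,e^{-lT_i}.$$

It uses no knowledge of $\Pi$ or $G$.

**Theorem 4 (Main result).** *Suppose the design is identifying, as every design with a density is. Then, for every joint law of $(B,\theta)$ with $\mathbb E\|\theta\|<\infty$,*

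$$\mathbb E\|\hat\theta_n-\theta^\star\|^2\longrightarrow0.$$

*If the design is not identifying, no estimator is consistent for all such laws.*

*Proof sketch:* The constraints (5) control bias and variance, so it suffices to show that $J_n\to\infty$. If some level were unattainable, the Hahn–Banach theorem would give a signed measure on $\Theta$ that changes $\theta^\star$ without changing the data. See Appendix A.4. ∎

### 4.1 Consequence for the utilitarian planner

Suppose the set of feature vectors is compact, and let $\hat x$ maximize $\phi(x)^\top\hat\theta_n$. The average utility lost by choosing $\hat x$ is at most the diameter of this set times $\|\hat\theta_n-\theta^\star\|$. Under an identifying design, the expected loss tends to zero. Among populations with positive optimal average utility, the asymptotic distortion is therefore one. This extends the conclusion of EFHJ to arbitrary boundaries.

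## 5 Minimax Rates

In this section $\|\psi\|\le L$ and $G\in\mathcal G(\Lambda,\kappa)$. The rate depends on the design near the origin, which we describe by an exponent $\alpha>0$.

- **(D1)** $\Pi$ dominates a positive multiple of the law of $s\omega$. Here $s$ has density proportional to $s^{\alpha-1}$ on an interval $(0,r_0)$, and $\omega$ is an independent unit vector with $\mathbb E\omega\omega^\top$ positive definite.
- **(D2)** $\Pi(\|\psi\|\le r)\le C_\Pi r^\alpha$ for all $r>0$.

Both conditions hold with $\alpha=d$ if $\Pi$ has a density bounded above and away from zero near the origin. Positive constants $c,C$ may depend on $d,L,\Lambda,\kappa$ and on a fixed design, but never on $n$.

### 5.1 Upper bounds

Let $\tilde a_1,\dots,\tilde a_n\in\mathbb R^d$ minimize the strictly convex criterion

$$\sup_{\|\eta\|\le\Lambda}\Big\|\sum_ia_ih(\psi_i^\top\eta)-\eta\Big\|^2+2(1+L\Lambda)\sum_i\|a_i\|^2.\tag{6}$$

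Let $\hat r_n$ be its minimum value, and set $\tilde\theta_n:=\sum_i\tilde a_iY_i$.

**Theorem 5.** *For every design and every $G\in\mathcal G(\Lambda,\kappa)$,*

$$\mathbb E\big[\|\tilde\theta_n-\theta^\star\|^2\mid\psi_1,\dots,\psi_n\big]\le\kappa^2\hat r_n.$$

*Moreover, for $n\ge2$:*

1. *Under (D1), $\mathbb E\hat r_n\le C(\log n)^{\alpha+2}/n$.*
2. *There is a design on the coordinate axes, depending on $n$, with $\mathbb E\hat r_n\le C(\log n)^2/n$.*

*Proof sketch:* Polynomials of degree $O(\log n)$ approximate $h$ to within $n^{-1/2}$. We bound (6) using weights that extract the gradient at zero of all such polynomials. See Appendix A.5. ∎

**Remark (Keeping the common-boundary guarantee).** By Markov's inequality, the ball with center $\tilde\theta_n$ and radius $\kappa\sqrt{\hat r_n\log n}$ contains $\theta^\star$ with probability at least $1-1/\log n$. Project the estimator of EFHJ onto this ball. When the ball contains $\theta^\star$, the resulting error is at most the original error and at most the diameter. So, given valid bounds $\Lambda$ and $\kappa$, the projected estimator is consistent under all hypotheses of their Theorem 5. Under (D1), it also has error $n^{-1/2}$ up to logarithms with heterogeneous boundaries.

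### 5.2 Matching lower bounds

**Theorem 6.** *For all large $n$, every estimator has worst-case mean squared error over $\mathcal G(\Lambda,\kappa)$ at least*

1. *$c(\log n)^{\alpha+2}/n$, under (D2);*
2. *$c(\log n)^2/n$, even if each $\psi_i$ is chosen adaptively from the ball of radius $L$;*
3. *$cn^{-\gamma}$ for some $\gamma<1$, if $0\notin S$.*

*Proof sketch:* For any odd polynomial $p$ of degree $O(\log n)$, we build two populations whose means differ by a multiple of $\nabla p(0)$. Their responses to $\psi$ differ by an amount essentially proportional to $p(\psi)$. We then choose $p$ steep at zero and small elsewhere. See Appendix A.6. ∎

The minimax risk is thus of exact order $(\log n)^{\alpha+2}/n$ under (D1) and (D2), and of exact order $(\log n)^2/n$ with chosen comparisons. Part 3 shows that a nearly parametric rate requires comparisons between nearly identical alternatives.

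## 6 Conclusion

A common decision boundary is not needed to learn the average preference from one anonymous response per labeler. Sufficiently varied comparisons replace it. When close comparisons are available, the statistical cost is a power of $\log n$.

**Limitations and future work.** We retain linear utilities, a common noise level and zero non-decision time. We make no claim about computational efficiency and report no experiments. Richness is sufficient for identification, but we have an exact geometric criterion only for the designs in Section 3.3. The negative results use widely dispersed boundaries. If boundaries are known to lie in a fixed compact interval, our positive results still apply, but they may not be sharp.

## References

- Abbring, J. (2012). Mixed hitting-time models. *Econometrica* 80.
- Alvarez, F., K. Borovičková and R. Shimer (2024). Decomposing duration dependence in a stopping time model. *Review of Economic Studies* 91.
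- Benkert, J.-M., S. Liu and N. Netzer (2026). Time is knowledge: Response times in binary response models. arXiv:2408.14872.
- Biane, P., J. Pitman and M. Yor (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bulletin of the AMS* 38.
- DeVore, R. and G. Lorentz (1993). *Constructive Approximation*. Springer.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- Echenique, F., A. Fallah, B. Huang and M. I. Jordan (2026). Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.
- Echenique, F., A. Fallah and M. I. Jordan (2025). A general framework for estimating preferences using response time data. arXiv:2507.20403.
- Fox, J., K. Kim, S. Ryan and P. Bajari (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166.
- Gölz, P., N. Haghtalab and K. Yang (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? Preprint.
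- Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Sawarni, A., S. Sarmasarkar and V. Syrgkanis (2025). Preference learning with response time. Preprint.
- Siththaranjan, A., C. Laidlaw and D. Hadfield-Menell (2024). Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*.
- Sun, Z., Z. Xu and E. Wei (2026). In-context reward adaptation for robust preference modeling. arXiv:2605.30323.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A Omitted Proofs

A signed measure on $\Theta$ is *even* or *odd* according to its behavior under $\theta\mapsto-\theta$. We write $\|\nu\|$ for the total variation norm of $\nu$, and we fix a unit vector $\mathbf e\in\mathbb R^d$.

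### A.1 Proof of Theorem 1

**Moments.** Since $\sqrt{2/(\pi t)}=\frac2\pi\int_0^\infty e^{-u^2t/2}du$, the formula for the mean follows from (3). Oddness is clear, and $h'(0)=\frac2\pi\int_0^\infty du/\cosh u=1$.

Next, $1/t=\int_0^\infty ue^{-u^2t/2}du$. With $y=bv$, this gives

$$b^2\,\mathbb E[T^{-1}\mid b,v]=\int_{|y|}^\infty\frac{r\cosh y}{\cosh r}\,dr\le2\int_{|y|}^\infty re^{|y|-r}dr=2(1+|y|),$$

which implies the second-moment bound. Because $Z$ and $T$ are independent and $\mathbb EZ=\tanh y$, the Cauchy–Schwarz inequality yields

$$|h(y)|\le\tanh|y|\,\sqrt{2(1+|y|)}\le2\min\{|y|,\sqrt{|y|}\}.$$

**Complex extension.** By (2), $h(y)=\sqrt{2/\pi}\,\sinh(y)\,\mathbb E[\tau^{-1/2}e^{-y^2\tau/2}]$. This is holomorphic where $\operatorname{Re}(y^2)>-\pi^2/4$. Formula (4) remains valid for $\operatorname{Re}(y^2)\ge0$ by Fubini's theorem.

By oddness it suffices to treat $|\arg y|\le\pi/4$. Put $r=\operatorname{Re}y$ and let $\zeta=\sqrt{y^2+u^2}$ be the principal root. Then $|\arg\zeta|\le\pi/4$ and $|y^2+u^2|\ge|y^2|$, so

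$$(\operatorname{Re}\zeta)^2=\tfrac12\big(|y^2+u^2|+\operatorname{Re}(y^2)+u^2\big)\ge r^2+u^2/2.$$

We also have

$$|\cosh\zeta|^2=\sinh^2(\operatorname{Re}\zeta)+\cos^2(\operatorname{Im}\zeta)\ge\tfrac14\cosh^2(\operatorname{Re}\zeta).$$

Here we used $\cos^21>1/4$ when $\operatorname{Re}\zeta\le1$, and $\tanh^21>1/4$ otherwise. Finally, $|\sinh y|^2=\sinh^2r+\sin^2(\operatorname{Im}y)\le2\sinh^2r$. Substituting these bounds into (4) and rescaling $u$ gives $|h(y)|\le4h(r)\le8|y|$. ∎

### A.2 Proof of Theorem 2

**Step 1: An observable function.** Let $m(\psi):=\mathbb E_G[h(B\psi^\top\theta)/B]$. For fixed $y$ the integrand in (4) has constant sign, and $|h(bv)|/b\le2|v|$. Fubini's theorem therefore gives

$$m(\psi)=\frac2\pi\int_0^\infty\mathbb E_G[Ze^{-u^2T/2}\mid\psi]\,du.$$

By (3) and bounded convergence, the integrand is continuous in $\psi$. If $G$ and $G'$ induce the same law of the data, their integrands agree $\Pi$-almost everywhere, and hence on $S$. Their functions $m$ and $m'$ thus agree on $S$.

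**Step 2: Resolved directions.** If $\chi_j\to0$ and $\chi_j/\|\chi_j\|\to\omega$, dominated convergence gives

$$m(\chi_j)/\|\chi_j\|\to\omega^\top\theta^\star.\tag{7}$$

Under (R1), the two populations therefore have the same value of $\omega^\top\theta^\star$.

Now assume (R2). On the sector $|\arg s|<\pi/4$, the function $s\mapsto h(sB\omega^\top\theta)/B$ is holomorphic and bounded by $8|s|\|\theta\|$. Hence $m(s\omega)$ and $m'(s\omega)$ extend holomorphically to the sector. By the identity theorem they agree for all $s>0$, and (7) applies again. Since the resolved vectors span, $\theta^\star(G)=\theta^\star(G')$.

**Step 3: The two cases.** In case 1, polar coordinates show that (R2) holds on a set of directions of positive surface measure. Such a set spans $\mathbb R^d$.

In case 2, $S$ contains every difference of two points in the support of $\phi(x)$. Let $w$ be orthogonal to all resolved vectors, and let $\gamma$ be a Lipschitz path in that support. Wherever $\gamma'$ exists and is nonzero, its direction satisfies (R1). So $w^\top\gamma$ is constant. It follows that $w^\top\psi=0$ almost surely, and hence $w=0$. ∎

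### A.3 Proof of Theorem 3

**Step 1: Logarithmic coordinates.** Write $\beta=\log b$, $\eta=b\theta$ and $\ell=\frac12\log T$. Let $f_*(s)=2e^{2s}f(e^{2s})$ be the density of $\frac12\log\tau$. For a signed measure $\nu$ in the variables $(\beta,\eta)$, define

$$K_y(s):=f_*(s)\sinh(y)\exp(-y^2e^{2s}/2),\qquad D_\nu(\psi,\ell):=\int K_{\psi^\top\eta}(\ell-\beta)\,d\nu.$$

Let $G=G_0+\nu$ be a population with $G_0$ even and $\nu$ odd. By (2), the density of $(Z,\ell)$ given $\psi$ is

$$\tfrac12\big(\bar f(\psi,\ell)+zD_\nu(\psi,\ell)\big),\tag{8}$$

where $\bar f$ depends only on $G_0$. Note also that $\int e^{-s}K_y(s)\,ds=\sqrt{\pi/2}\,h(y)$.

**Step 2: A nonsingular matrix.** Let $s_1,\dots,s_N$, with $N\ge1$, be distinct positive numbers that include all nonzero values of $\|\psi\|$. For $\omega$ uniform on the unit sphere, put

$$\bar K_y:=\mathbb E[(\mathbf e^\top\omega)K_{y\mathbf e^\top\omega}],\qquad\bar h(y):=\mathbb E[(\mathbf e^\top\omega)h(y\mathbf e^\top\omega)].$$

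By Theorem 1, $h$ is real analytic and is not a polynomial. So $h$ has infinitely many nonzero Taylor coefficients at zero, and the same is true of $\bar h$.

Suppose $\lambda_0r+\sum_i\lambda_i\bar h(s_ir)=0$ on $(0,\Lambda]$. Then $\sum_{i\ge1}\lambda_is_i^j=0$ for infinitely many $j$. Considering the largest $s_i$ with $\lambda_i\neq0$ shows that $\lambda_1=\dots=\lambda_N=0$, and then $\lambda_0=0$. By this linear independence, there are $r_0,\dots,r_N\in(0,\Lambda]$ for which the matrix $M$ with rows $(r_q)_q,(\bar h(s_1r_q))_q,\dots,(\bar h(s_Nr_q))_q$ is nonsingular.

**Step 3: Cofactors.** Functions on $\mathbb R$ with all absolute exponential moments form a commutative algebra under convolution. In this algebra, let $\rho_q$ be $(-1)^q$ times the determinant obtained from the $N\times(N+1)$ matrix $(\bar K_{s_ir_{q'}})_{i,q'}$ by deleting column $q$. A determinant with a repeated row vanishes, so $\sum_q\rho_q*\bar K_{s_ir_q}=0$ for every $i$.

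Let $\sigma_q(E):=\mathbb E[(\mathbf e^\top\omega)\mathbf 1\{r_q\omega\in E\}]$, and define the odd measure $\nu:=\sum_q\rho_q(\beta)d\beta\otimes\sigma_q(d\eta)$. If $\|\psi\|=s_i$, rotation invariance gives

$$D_\nu(\psi,\cdot)=\frac{\mathbf e^\top\psi}{s_i}\sum_q\rho_q*\bar K_{s_ir_q}=0.$$

Also $D_\nu(0,\cdot)=0$. The map $\rho\mapsto\int e^{-\beta}\rho(\beta)\,d\beta$ turns convolutions into products, so

$$\int\theta\,d\nu=\frac{\mathbf e}d\sum_qr_q\int e^{-\beta}\rho_q(\beta)\,d\beta=\frac{\mathbf e}d\Big(\frac\pi2\Big)^{N/2}\det M\ne0.$$

Set $G_\pm:=(|\nu|\pm\nu)/\|\nu\|$. By (8), these populations induce the same law of the data. Their means are opposite and nonzero, and they satisfy $\|B\theta\|\le\Lambda$ and $\mathbb EB^{-2}<\infty$. Translating $\nu$ in $\beta$ preserves these properties and makes $\mathbb EB^{-2}\le\kappa^2$. ∎

### A.4 Proof of Theorem 4

The last assertion follows from the definition of an identifying design. For the first, assume that $\Pi$ is identifying.

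**Step 1: Identification for signed measures.** Let $\nu$ be a signed measure with $\int(1+\|\theta\|)\,d|\nu|<\infty$. Suppose that $\int\varphi_l(b,\psi^\top\theta)\,d\nu=0$ for all $\psi\in S$ and $l\ge1$. We claim that $\int\theta\,d\nu=0$.

All these integrands are odd, so we may assume that $\nu$ is odd and nonzero. The populations $G_\pm=(|\nu|\pm\nu)/\|\nu\|$ are reflections of each other, so they give the same law of $T$ given $\psi$. For $\psi\in S$, they also give the same values of $\mathbb E[Ze^{-lT}\mid\psi]$. By the Stone–Weierstrass theorem, the functions $e^{-lt}$ span a dense subspace of $C_0[0,\infty)$. Hence the laws of $(\psi,Z,T)$ coincide, and the claim follows from identification.

**Step 2: Approximation.** Put $\Phi_{\psi,l}(b,\theta):=\varphi_l(b,\psi^\top\theta)/(1+\|\theta\|)$. We have

$$|\varphi_l(b,v)|\le\min\big\{1,\ b|v|,\ e^{-b(\sqrt{v^2+2l}-|v|)}\big\}.$$

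Thus $\Phi_{\psi,l}$ vanishes at infinity on the locally compact space $\Theta$, uniformly for bounded $\psi$. By joint continuity, $\psi\mapsto\Phi_{\psi,l}$ is continuous in the supremum norm.

Let $\mathcal V\subset C_0(\Theta;\mathbb R^d)$ be the span of the functions $w\Phi_{\psi,l}$ with $w\in\mathbb R^d$, $\psi\in S$ and $l\ge1$. Fix $j$, and put $g:=\theta/(1+\|\theta\|)$ and $\varepsilon:=1/(j(j+1))$. Consider the nonempty open convex set

$$\mathcal U:=\Big\{F\in C_0(\Theta;\mathbb R^d):\ \|F\|_\infty<2,\ \sup_{\Theta_j}\|F-g\|<\varepsilon\Big\}.$$

We show that $\mathcal U$ meets $\mathcal V$. If it does not, the Hahn–Banach and Riesz theorems give a nonzero finite $\mathbb R^d$-valued measure $\mu$ that vanishes on $\mathcal V$ and is positive on $\mathcal U$. Applying Step 1 to each coordinate of $\mu/(1+\|\theta\|)$ gives $\mu(g)=0$.

Choose compactly supported continuous functions $u_m:\Theta\to[0,1]$ that equal $1$ on $\Theta_j$ and tend to $1$ pointwise. For every $F\in C_0(\Theta;\mathbb R^d)$ with $\|F\|_\infty<\varepsilon$, we have $u_mg+F\in\mathcal U$. Hence $\mu(u_mg)\ge\varepsilon\|\mu\|>0$. Letting $m\to\infty$ contradicts $\mu(g)=0$.

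**Step 3: The level diverges.** Take $\sum_{q=1}^Qw_q\Phi_{\chi_q,l_q}\in\mathcal U$ with $\chi_q\in S$. By continuity, there is $r>0$ such that this function remains in $\mathcal U$ when each $\Phi_{\chi_q,l_q}$ is replaced by an average of functions $\Phi_{\psi,l_q}$ with $\|\psi-\chi_q\|<r$.

Let $N_q$ count the indices $i\le n$ with $\|\psi_i-\chi_q\|<r$. Almost surely, every $N_q\to\infty$. For large $n$, set

$$a_{il}:=\sum_{q:\,l_q=l}\frac{w_q}{N_q}\mathbf 1\{\|\psi_i-\chi_q\|<r\}.$$

Then $F_a/(1+\|\theta\|)\in\mathcal U$, which gives the first two constraints in (5). The left side of the third is at most $Q\sum_q\|w_q\|^2/N_q\to0$. Every level is therefore eventually attainable, and $J_n\to\infty$ almost surely.

**Step 4: Bias and variance.** Given $\psi_1,\dots,\psi_n$, the estimator has mean $\int F_{\hat a}\,dG$ and total variance at most $1/J_n$. By (5), its conditional mean squared error is at most

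$$\frac1{J_n}+\Big(\frac1{J_n}+3\int_{\Theta\setminus\Theta_{J_n}}(1+\|\theta\|)\,dG\Big)^2.$$

This quantity is bounded and tends to zero almost surely. Taking expectations finishes the proof. ∎

### A.5 Proof of Theorem 5

**Step 1: The conditional bound.** By Theorem 1, the conditional bias of $\tilde\theta_n$ is

$$\mathbb E_G\Big[B^{-1}\Big(\sum_i\tilde a_ih(\psi_i^\top B\theta)-B\theta\Big)\Big].$$

Since $\mathbb EB^{-1}\le\kappa$, its squared norm is at most $\kappa^2$ times the first term of (6). By the second-moment bound, the conditional variance is at most $\kappa^2$ times the second term.

**Step 2: Reduction to polynomials.** The even function $h(y)/y$ is holomorphic near $[-L\Lambda,L\Lambda]$. By Bernstein's theorem, its best polynomial approximations on this interval converge geometrically (DeVore and Lorentz, 1993). Symmetrizing and adjusting the constant term, we obtain $q<1$ and odd polynomials $h_N$ of degree at most $N$ with $h_N'(0)=1$ and $|h-h_N|\le Cq^N$ on the interval.

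Suppose that $a\in L^2(\Pi;\mathbb R^d)$ satisfies

$$\mathbb E[a(\psi)p(\psi)]=\nabla p(0)\quad\text{for all odd polynomials $p$ of degree at most $N$.}\tag{9}$$

Taking $p(\psi)=h_N(\psi^\top\eta)$ shows that

$$\sup_{\|\eta\|\le\Lambda}\big\|\mathbb E[a(\psi)h(\psi^\top\eta)]-\eta\big\|^2\le Cq^{2N}\,\mathbb E\|a(\psi)\|^2.$$

Let $\Delta(\eta)$ be $n^{-1}\sum_ia(\psi_i)h(\psi_i^\top\eta)$ minus its mean. On the ball $\|\eta\|\le\Lambda$, each derivative of $\Delta$ of order at most $d$ has second moment at most $C\,\mathbb E\|a(\psi)\|^2/n$. By the Sobolev embedding of $H^d$ into the bounded functions, $\mathbb E\sup_{\|\eta\|\le\Lambda}\|\Delta\|^2$ obeys the same bound. Using the weights $a(\psi_i)/n$ in (6), with $N=\lceil\log n/(2\log(1/q))\rceil$, we conclude that

$$\mathbb E\hat r_n\le C\,\mathbb E\|a(\psi)\|^2/n.\tag{10}$$

This constant does not depend on the design.

**Step 3: Part 1.** The orthonormal Jacobi polynomial of degree $i$ for the weight $t^{\alpha/2}$ on $[0,1]$ has squared value $(2i+\alpha/2+1)\binom{i+\alpha/2}{i}^2\le C(i+1)^{\alpha+1}$ at zero (Szegő, 1975, Chapter IV). By the Cauchy–Schwarz inequality, every polynomial $P$ of degree at most $N$ satisfies

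$$P(0)^2\le CN^{\alpha+2}\int_0^1P(t)^2t^{\alpha/2}\,dt.$$

For an odd polynomial $p$ of degree at most $N$ and a unit vector $\omega$, write $p(r_0s\omega)=sP(s^2)$. The substitution $t=s^2$ gives

$$(\omega^\top\nabla p(0))^2\le CN^{\alpha+2}\int_0^1p(r_0s\omega)^2s^{\alpha-1}\,ds.$$

Averaging over $\omega$ and using (D1), we get $\|\nabla p(0)\|^2\le CN^{\alpha+2}\int p^2\,d\Pi$. The Riesz representation theorem in $L^2(\Pi)$ now gives $a$ satisfying (9) with $\mathbb E\|a(\psi)\|^2\le CN^{\alpha+2}$. Apply (10).

**Step 4: Part 2.** For univariate polynomials of degree at most $N$, Bernstein's inequality states that $|p'(0)|\le(N/L)\sup_{[-L,L]}|p|$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-L,L]$ with $\|\mu\|\le N/L$ and $\int p\,d\mu=p'(0)$ for all such $p$.

Draw $s$ from $|\mu|/\|\mu\|$ and, independently, a uniformly random coordinate vector $\omega$. Set $\psi=s\omega$ and $a(\psi)=d\,\|\mu\|\,\frac{d\mu}{d|\mu|}(s)\,\omega$, with $a(0)=0$. Then (9) holds and $\|a\|\le dN/L$. Apply (10). ∎

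### A.6 Proof of Theorem 6

We use the notation of Appendix A.3. For $\zeta\in\mathbb C$ and $|y|<\pi/2$, write

$$H(\zeta,y):=\int e^{-\zeta s}K_y(s)\,ds=\sinh(y)\,\mathbb E[\tau^{-\zeta/2}e^{-y^2\tau/2}]=\sum_{j\text{ odd}}c_j(\zeta)y^j.$$

Each $c_j$ is entire and real on $\mathbb R$, and $c_1(1)=\sqrt{\pi/2}$. The proof rests on two lemmas, which are proved after the main argument.

**Lemma 1.** *There are $C<\infty$ and $r_*>0$ such that, for all odd $j$, we have $|c_j(1+i\xi)|\le C$ for $\xi\in\mathbb R$, and $|c_j(\zeta)|\ge2^{-j}/3$ for $|\zeta-1|\le r_*$.*

**Lemma 2.** *There are $C_1\ge2$ and $C_2$, depending only on $d,L,\Lambda,\kappa$, with the following property. Let $p$ be an odd polynomial of degree at most $k$, where $k\ge1$, with $|p|\le1$ on $\{\|\psi\|\le L\}$. Let $0<\delta\le C_1^{-k}$. Then there are $G_\pm\in\mathcal G(\Lambda,\kappa)$ with*

$$\theta^\star(G_\pm)=\pm\sqrt{2/\pi}\;\delta\,\nabla p(0)$$

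*such that, for every $\|\psi\|\le L$, the Kullback–Leibler divergence between their laws of $(Z,T)$ given $\psi$ is at most $C_2\delta^2(p(\psi)^2+4^{-k})$.*

**Main argument.** By the chain rule, the divergence between the two laws of the whole sample is at most $C_2n\delta^2(\int p^2d\Pi+4^{-k})$. For adaptive comparisons it is at most $2C_2n\delta^2$. Whenever it is at most $1$, Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives worst-case risk at least $c\,\delta^2\|\nabla p(0)\|^2$.

For part 1, fix an integer $m$ with $2m-2>\alpha$. Let $N$ be the largest odd integer with $C_1^{mN}\le n^{1/4}$, so that $N\asymp\log n$. The Chebyshev polynomial $\mathsf T_N$ is odd, with $|\mathsf T_N'(0)|=N$ and $|\mathsf T_N(r)|\le\min\{1,Nr\}$ on $[0,1]$. Put $r=\|\psi\|/L$ and

$$p(\psi):=\frac{N\,\mathbf e^\top\psi}L\Big(\frac{\mathsf T_N(r)}{Nr}\Big)^m.$$

This is an odd polynomial of degree at most $k=mN$. It satisfies $\|\nabla p(0)\|=N/L$ and $|p|\le\min\{1,(Nr)^{1-m}\}$. Summing (D2) over dyadic shells gives $\int p^2d\Pi+4^{-k}\le CN^{-\alpha}$. Take $\delta^2=cN^\alpha/n$ with $c$ small. This choice is admissible for large $n$ and gives risk at least $cN^{\alpha+2}/n$.

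For part 2, use the same construction with $m=1$ and $\delta^2=c/n$.

For part 3, take $p(\psi)=L^{-1}(\mathbf e^\top\psi)(1-\|\psi\|^2/L^2)^{(k-1)/2}$ with $k$ odd. Since $0\notin S$, we have $\int p^2d\Pi+4^{-k}\le Ce^{-c'k}$ for some $c'>0$. Set $\delta=C_1^{-k}$, and let $k$ be the least odd integer with $CC_2nC_1^{-2k}e^{-c'k}\le1$. Then $\delta^2\ge cn^{-\gamma}$, where $\gamma=2\log C_1/(2\log C_1+c')<1$. ∎

#### A.6.1 Proof of Lemma 1

For $|y|=1$ we have $|H(1+i\xi,y)|\le\sinh(1)\,\mathbb E[\tau^{-1/2}e^{\tau/2}]<\infty$. Cauchy's estimate gives the upper bound.

For the lower bound, let $\gamma_m(\zeta):=\mathbb E[\tau^{m-\zeta/2}]/(2^mm!)$. Multiplying the two power series gives

$$c_{2m+1}=\sum_{l=0}^m\frac{(-1)^{m-l}\gamma_{m-l}}{(2l+1)!}.$$

At $\zeta=1$ we have $\gamma_0=\sqrt{\pi/2}>1$. Also $\gamma_0/\gamma_1\le\pi$, because $\mathbb E\tau^{1/2}\,\mathbb E\tau^{-1/2}\ge1$. For $m\ge2$ and $|\zeta-1|\le1/2$, formula (1) gives

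$$\frac{\gamma_{m-1}(\zeta)}{\gamma_m(\zeta)}=\frac{\pi^2}4\cdot\frac m{m-\zeta/2}\cdot\frac{\mathcal L(2m-1-\zeta)}{\mathcal L(2m+1-\zeta)}.$$

At $\zeta=1$, the alternating-series bounds show that this ratio is at most $\frac{\pi^2}4\cdot\frac43\cdot\frac{81}{80}<3.4$.

The functions $\mathcal L$ and $\mathcal L'$ are bounded on $\operatorname{Re}s\ge3/2$, and $|\mathcal L|\ge1/2$ on $\operatorname{Re}s\ge7/2$. So the ratios are equicontinuous at $\zeta=1$. On some disc $|\zeta-1|\le r_*$ we therefore have $|\gamma_0|\ge1$ and $|\gamma_{m-1}|\le4|\gamma_m|$ for all $m\ge1$. On this disc,

$$|c_{2m+1}|\ge|\gamma_m|\Big(1-\sum_{l\ge1}\frac{4^l}{(2l+1)!}\Big)=|\gamma_m|\Big(2-\frac{\sinh2}2\Big)\ge\frac{4^{-m}}6.\qquad∎$$

#### A.6.2 Proof of Lemma 2

Let $A\ge\max\{1,2L,1/\Lambda,2/r_*\}$ be a large constant, to be fixed in Step 3, and put $W:=Ak$. Constants $C$ do not depend on $A,k,p,\delta$. Write $p=\sum_jp_j$, where $j\le k$ is odd and $p_j$ is homogeneous of degree $j$. Throughout, $\|\psi\|\le L$.

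**Step 1: Measures in $\eta$.** Consider a polynomial of degree at most $2k$ that is bounded by $1$ on a fixed ball around the origin. Its Chebyshev expansion on an inscribed cube shows that the absolute values of its monomial coefficients sum to at most $C^k$. This applies to $p$, so $|p_j(\psi)|\le C^k$.

By the Hahn–Banach theorem, it also follows that any prescribed moments of order at most $2k$, each of size at most $1$, are realized by a signed measure of norm at most $C^k$ on the unit ball. Hence there are measures of norm at most $C^k$ that satisfy

$$\int(\psi^\top\eta)^l\,d\sigma_j(\eta)=p_j(\psi)\mathbf 1\{l=j\},\qquad0\le l\le2k.$$

These identities are preserved if we take the odd part, push it forward under $\eta\mapsto\eta/A$, and multiply by $A^j$. So we may take $\sigma_j$ to be odd and supported on $\|\eta\|\le1/A$, with $\|\sigma_j\|\le(CA)^k$. By the upper bound in Lemma 1,

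$$\Big|\int H(1+i\xi,\psi^\top\eta)\,d\sigma_j-c_j(1+i\xi)p_j(\psi)\Big|\le C(CA)^k(L/A)^{2k}\le(C/A)^k.\tag{11}$$

**Step 2: Signed densities in $\beta$.** Let $P_j(w)$ be the Taylor polynomial of degree $k-1$ of $1/c_j(1+w)$. By Lemma 1 and Cauchy's estimate, its $l$th coefficient has modulus at most $3\cdot2^kr_*^{-l}$. For all real $\xi$,

$$|1-c_j(1+i\xi)P_j(i\xi)|\le C\,2^k(2|\xi|/r_*)^k.\tag{12}$$

For $|\xi|\le r_*/2$, this follows by summing the Taylor remainder. For larger $|\xi|$, it follows from $|P_j(i\xi)|\le6\cdot2^k(2|\xi|/r_*)^k$.

Let $g$ be the density of a sum of independent uniform variables, $k$ of them on $[-A,A]$ and one on $[-4W,-2W]$. It is supported on $[-5W,-W]$, and $\|g^{(l)}\|_1\le A^{-l}$ for $l<k$. With $\hat g(\xi)=\int e^{-i\xi\beta}g(\beta)\,d\beta$ and $\operatorname{sinc}u=\sin(u)/u$, we have

$$|\hat g(\xi)|=|\operatorname{sinc}(W\xi)|\,|\operatorname{sinc}(A\xi)|^k.$$

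Set $\rho_j:=P_j(d/d\beta)\,g$, so that $\hat\rho_j(\xi)=P_j(i\xi)\hat g(\xi)$ and $\|\rho_j\|_1\le6\cdot2^k$. Using $|\xi\operatorname{sinc}(A\xi)|\le1/A$ and (12), we obtain

$$|\hat\rho_j(\xi)|\le6\cdot2^k|\operatorname{sinc}(W\xi)|,\qquad|c_j(1+i\xi)\hat\rho_j(\xi)-\hat g(\xi)|\le(C/A)^k|\operatorname{sinc}(W\xi)|.\tag{13}$$

**Step 3: The perturbation.** Define the odd measure

$$\nu:=\sum_je^\beta\rho_j(\beta)\,d\beta\otimes\sigma_j(d\eta).$$

It is supported on $\beta\in[-5W,-W]$ and $\|\eta\|\le\Lambda$. It satisfies $\|\nu\|\le\int e^{-\beta}d|\nu|\le(CA)^k$. Since $\theta=e^{-\beta}\eta$, only $j=1$ contributes to its mean, and

$$\int\theta\,d\nu=\frac{\nabla p(0)}{c_1(1)}=\sqrt{2/\pi}\,\nabla p(0).$$

The Fourier transform of $\ell\mapsto e^{-\ell}D_\nu(\psi,\ell)$ is $\sum_j\hat\rho_j(\xi)\int H(1+i\xi,\psi^\top\eta)\,d\sigma_j$. By (11) and (13), it differs from $p(\psi)\hat g(\xi)$ by at most $(C/A)^k|\operatorname{sinc}(W\xi)|$. For $A\ge2C$, Plancherel's theorem gives

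$$W\int e^{-2\ell}D_\nu(\psi,\ell)^2\,d\ell\le\tfrac12\big(|p(\psi)|+2^{-k}\big)^2\le p(\psi)^2+4^{-k}.\tag{14}$$

For $\ell\notin[-6W,0]$, let $\Delta$ be the distance from $\ell$ to $[-5W,-W]$. Then $\Delta\ge W$ and $|\ell|\le6\Delta$. For real $|y|\le1$ we have $|K_y(s)|\le Ce^{-10|s|}$, so $|D_\nu(\psi,\ell)|\le(CA)^ke^{-10\Delta}$. Therefore

$$\int_{\ell\notin[-6W,0]}e^{3|\ell|}D_\nu(\psi,\ell)^2\,d\ell\le(CA)^{2k}e^{-2Ak}\le4^{-k}\tag{15}$$

once $A$ is large enough. Fix such an $A$.

**Step 4: The populations.** Let

$$\pi_0(\beta):=W^{-1}e^{2\beta}\mathbf 1\{-6W\le\beta\le0\}+e^{-3|\beta|},\qquad\varepsilon_0:=\min\{1,\kappa^2\}/36.$$

Then $\int(1+e^{-2\beta})\pi_0\,d\beta\le9$. Also $\int(1+e^{-2\beta})\,d|\nu|\le2e^{5Ak}(CA)^k$. Choose $C_1\ge2$ so that this last bound is at most $9\varepsilon_0C_1^k$ for every $k\ge1$.

Let $G_0$ be the even probability measure that is the sum of three parts:

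- the measure $\varepsilon_0\pi_0(\beta)\,d\beta$ on the line $\eta=0$;
- the measure $\delta|\nu|$;
- an atom at $b=2/\kappa$, $\eta=0$, carrying the remaining mass.

The first two parts have mass at most $1/4$ each, and each of the three contributes at most $\kappa^2/4$ to $\mathbb EB^{-2}$. Hence $G_\pm:=G_0\pm\delta\nu$ belong to $\mathcal G(\Lambda,\kappa)$ and have the stated means.

Under either population, the density of $(Z,\ell)$ given $\psi$ is at least $\frac12\varepsilon_0(\pi_0*f_*)(\ell)$. This is at least $c\,\pi_0(\ell)$, because $W\ge1$ and $f_*$ gives positive mass to both $[-1,0]$ and $[0,1]$. By (8), the two densities differ by $z\delta D_\nu(\psi,\ell)$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which by (14) and (15) is at most

$$C\delta^2\int\frac{D_\nu(\psi,\ell)^2}{\pi_0(\ell)}\,d\ell\le C_2\,\delta^2\big(p(\psi)^2+4^{-k}\big).\qquad∎$$
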